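# The sharp size of perturbations that a localized controller can compensate in a periodic parabolic system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a periodic parabolic system whose zero order coefficient is perturbed by $e\in L^\infty(0,T;L^q(\Omega))$, where $\max\{N,2\}<q<\infty$. L. Lei proved that, for small $e$, a finite dimensional control $\chi_\omega(x)\chi_E(t)u(x)$ restores periodicity. We determine how small $e$ must be when $\omega$ is a ball of small radius $r$, $E$ is an interval of length $\delta$, and the system operator has smooth coefficients near the center. Truncated at 1, the threshold is comparable to an explicit function of $r$, $\delta$ and the highest order $k$ to which a null function of the operator vanishes at the center. For fixed $\delta$ and $k\ge2$ it has order $r^{(k-2+N/q)/2}$, while for sufficiently short pulses it stays bounded below. We also treat the problem with prescribed initial modes, and show that the smallness constant in Lei's local theorem cannot be independent of $\omega$.

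## 1. Introduction

Let $\Omega\subset\mathbf R^N$ be a bounded domain of class $C^2$, let $T>0$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Fix $x_0\in\Omega$ and denote by $B_r$ the ball of radius $r$ about $x_0$. For a set $E\subset[0,T]$ of measure $m(E)>0$, we study the problem

$$
\begin{cases}
y_t+L_0y+e(x,t)y=f(x,t)+\chi_{B_r}(x)\chi_E(t)u(x)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(x,0)=y(x,T)&\text{in }\Omega,
\end{cases}\tag{1.1}
$$

where $L_0y=-\sum_{i,j}\partial_j(a^{ij}(x)\partial_iy)+c(x)y$. All data are real, and two assumptions are in force throughout.

(I): The matrix $(a^{ij})$ is symmetric, uniformly elliptic and Lipschitz on $\overline\Omega$, and $c\in L^\infty(\Omega)$. These coefficients are $C^\infty$ near $x_0$.

(II): $f\in L^2(Q)$ and $e\in L^\infty(0,T;L^q(\Omega))$ with $\max\{N,2\}<q<\infty$.

We write
$$\|e\|_*=\|e\|_{L^\infty(0,T;L^q(\Omega))},\qquad s=2-N/q\in(1,2).$$
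Let $X_1,X_2,\dots$ be an orthonormal basis of Dirichlet eigenfunctions of $L_0$, ordered by increasing eigenvalue. Put $U_K=\operatorname{span}\{X_1,\dots,X_K\}$, $U_0=\{0\}$ and $\mathcal N=\ker L_0$.

**Definition 1.1.** *A force $f$ is admissible if (1.1) with $e=0$ and $u=0$ has a solution $y_0$. A subspace $U\subset L^2(\Omega)$ compensates $e$ if, for each admissible $f$, problem (1.1) is solvable with some $u\in U$.*

Building on [2], Lei [1, Theorem 1.2] proved that a fixed space $U_K$ compensates all small perturbations, for a control region $\omega\times E$. The solution can even be required to satisfy

$$\langle y(\cdot,0),X_j\rangle=\langle y_0(\cdot,0),X_j\rangle\quad\text{for }j\le K.\tag{1.2}$$

In the statement of that theorem the smallness constant depends only on $L_0,\Omega,N,q,T$. The proof, however, yields a constant proportional to $m(E)$ times the least eigenvalue of the matrix $(\int_\omega X_iX_j)_{i,j\le K}$. We ask what the true dependence on the control region is.

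The *order* of a function $X$ is the least $|\alpha|$ with $\partial^\alpha X(x_0)\ne0$. Let $k$ be the least integer $\ge1$ such that every nonzero $X\in\mathcal N$ has order at most $k$. It is finite by Lemma 2.2. Define

$$
\mu_j=\max\left\{\frac{r^{2j-s}}{\delta^j},\ \Big(\frac{r^{k-s}}{\delta^j}\Big)^{1/2}\right\},\qquad
\mu(r,\delta)=\min\{1,\mu_1,\dots,\mu_{\lceil k/2\rceil}\}.\tag{1.3}
$$

Constants may always depend on $L_0,\Omega,N,q,T,x_0$. Our main result is the following.

**Theorem 1.1.** *Assume (I) and (II). There are an integer $K_0$ and constants $r_0,\kappa>0$ with the following properties. Let $0<r\le r_0$ and $0<\delta\le T$, and let $E$ be contained in an interval of length $\delta$.*

*(a) The space $U_{K_0}$ compensates every $e$ with $\|e\|_*\le\kappa\,\mu(r,\delta)$.*

*(b) For each $\theta\in(0,1]$ there are $c_\theta,C_\theta>0$ such that, if $m(E)\ge\theta\delta$ and $\mu(r,\delta)\le c_\theta$, then some smooth $T$-periodic $e$ with*
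$$\|e\|_*\le C_\theta\,\mu(r,\delta)$$
*is not compensated even by the whole space $L^2(\Omega)$.*

Suppose that $E$ is an interval of length $\delta$, and let $\varepsilon^*$ be the infimum of $\|e\|_*$ over the perturbations that $L^2(\Omega)$ does not compensate. The theorem says that
$$\min\{1,\varepsilon^*\}\asymp\mu(r,\delta)\qquad(0<r\le r_0,\ 0<\delta\le T).$$
In particular, as $r\to0$:

- If $k=1$, then $\varepsilon^*$ is bounded below, uniformly in $E$.
- If $k\ge2$ and $\delta$ is fixed, then $\varepsilon^*\asymp r^{(k-s)/2}$.
- If $k\ge2$ and $\delta$ varies with $r$, then $\varepsilon^*$ is bounded below exactly when $\delta=O(r^{\alpha_*})$. Here $\alpha_*=\max_{j\ge1}(\min\{2j,k\}-s)/j$, which equals $2-2s/k$ for even $k$.

Thus a short pulse can tolerate much larger perturbations than a control that acts during the whole period.

Our second result concerns the problem with the side condition (1.2). Let $k_K$ be the highest order of a nonzero element of $U_K$. Let $k_K'$ be the highest order among those $X\in U_K$ for which $(L_0^lX)(x_0)\ne0$ for some $l\ge0$.

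**Theorem 1.2.** *Assume (I) and (II), and fix $K\ge1$ with $\mathcal N\subset U_K$.*

*(a) Suppose that $X\mapsto(X(x_0),\nabla X(x_0))$ maps $U_K$ onto $\mathbf R^{N+1}$, as it does for all large $K$. Then there are $r_0,\kappa>0$, independent of $E$, with the following property. If $r\le r_0$ and*
$$\|e\|_*\le\kappa\min\{1,r^{k_K-s}\},$$
*then (1.1)–(1.2) has exactly one solution $(y,u)$ with $u\in U_K$, for every admissible $f$ and every corresponding $y_0$.*

*(b) Suppose that $k_K'\ge2$, and fix $E$. For all small $r$ there are a smooth $e$ with*
$$\|e\|_*\le C(K,E)\,r^{k_K'-s},$$
*an admissible $f$ and a corresponding $y_0$, such that (1.1)–(1.2) has no solution for any $u\in L^2(\Omega)$.*

The two exponents agree if the first $K$ eigenvalues are distinct and none of $X_1,\dots,X_K$ vanishes at $x_0$. For comparison, the proof in [1] covers perturbations of size $m(E)r^{N+2k_K}$, up to a constant. Section 4 ends with a one dimensional operator for which no choice of $K$ gives a smallness constant independent of $\omega$. This does not affect Lei's conclusion for fixed $\omega$ and $E$. We do not address the cost of the control.

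The obstruction behind these theorems is a nonzero solution of the adjoint equation whose *time mean* over $E$ vanishes on $B_r$. It does not arise when the time profile of the control is free, since one then observes the adjoint solution itself. For that setting see Wang and Xu [3] on periodic stabilization, and Wang and Zhang [4] on observability with bounded space-time potentials. For the heat equation without potential, Wang, Yang and Zhang [5, Lemma 2.3] proved quantitative unique continuation from a time mean on a subdomain. Section 3 shows that, for operators with $k\ge2$, even the qualitative property fails on small balls under small time dependent perturbations.

Several of our tools are adapted from earlier work. Lemma 2.4 is a pointwise Schauder estimate of the type proved by Han [6]. Lemma 3.1 uses the duality proof of Runge approximation, as in Lax [7]. Constructing the solution first and reading off the potential is a standard device in unique continuation; see Meshkov [8].

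Section 2 proves Theorem 1.1(a). Section 3 constructs the perturbations of Theorem 1.1(b). Section 4 proves Theorem 1.2.

## 2. Small perturbation

Take $x_0=0$, and fix $R\le1$ such that $\overline B_{3R}\subset\Omega$ and the coefficients are smooth on $\overline B_{3R}$. Extend $e$ periodically in time, and write
$$P=\partial_t+L_0,\qquad \overline\psi(x)=\frac1{m(E)}\int_E\psi(x,t)\,dt.$$
The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\|v\|_{(r)}=(|B_r|^{-1}\int_{B_r}v^2)^{1/2}$. In this section $C$ is independent of $r,\delta,E,e$ and $\kappa$.

Following the notion of approximate periodicity in [2], we call $\psi$ a *$K$-adjoint state* if
$$-\psi_t+L_0\psi+e\psi=0\ \text{ in }Q,\qquad \psi=0\ \text{ on }\Sigma,\qquad\psi(T)-\psi(0)\in U_K.$$
For $K=0$, such a state is periodic and condition (1.2) is void.

**Lemma 2.1.** *Let $K\ge0$.*

*(a) Let $\dim U<\infty$. Suppose that $0$ is the only $K$-adjoint state with $\int_{B_r}\overline\psi u=0$ for all $u\in U$. Then (1.1)–(1.2) has a solution $(y,u)$ with $u\in U$, for all admissible $f$ and corresponding $y_0$. It is unique if $\dim U=K$.*

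*(b) Suppose that some $K$-adjoint state satisfies $\overline\psi=0$ on $B_r$ and $e\psi\not\equiv0$. Then for some admissible $f$ and corresponding $y_0$, problem (1.1)–(1.2) has no solution with $u\in L^2(\Omega)$.*

*Proof.* For $v=y-y_0$, the problem reads
$$v_t+L_0v+ev=-ey_0+\chi_{B_r}\chi_Eu,\qquad v(T)=v(0)\in U_K^\perp.$$

(a) Define $J:U_K^\perp\times U\to L^2(\Omega)$ by $J(v_0,u)=v(T)-v_0$, where $v$ solves this equation without the term $-ey_0$ and with $v(0)=v_0$. The period map is compact, so $J$ is Fredholm of index $\dim U-K$. Every solution $\psi$ of the adjoint equation satisfies
$$\langle J(v_0,u),\psi(T)\rangle=\langle v_0,\psi(0)-\psi(T)\rangle+m(E)\int_{B_r}\overline\psi u.$$
By the hypothesis, the range of $J$ has trivial orthogonal complement. Hence $J$ is onto, and it is bijective if its index is zero.

(b) Choose $y_0\in C_c^\infty(Q)$ with $\int_Qey_0\psi\ne0$, and put $f=Py_0$. If a solution $v$ existed, testing its equation with $\psi$ would give $\int_Qey_0\psi=0$. ∎

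Our hypotheses on $e$ and $E$ are invariant under $t\mapsto T-t$. From now on we therefore write the adjoint equation in the forward form

$$P\psi+e\psi=0,\qquad\psi|_{\partial\Omega}=0.\tag{2.1}$$

**Lemma 2.2.** *For each $K$, the nonzero elements of $U_K$ have bounded order. For each $n$ there is a $K$ such that every polynomial of degree $\le n$ is the Taylor polynomial of degree $n$ at $0$ of an element of $U_K$.*

*Proof.* Suppose that $X\in U_K$ vanishes to infinite order. Its components in the eigenspaces are polynomials in $L_0$ applied to $X$, so they also vanish to infinite order (compare [1, Lemma 4.1]). By strong unique continuation for Lipschitz leading coefficients [9, §17.2], they are zero. Since $\dim U_K<\infty$, the orders are bounded.

For the second assertion, it suffices to show that a functional $\ell=\sum_{|\alpha|\le n}\ell_\alpha\partial^\alpha|_{x=0}$ which annihilates every $X_j$ is zero. Any $\varphi\in C_c^\infty(B_R)$ lies in the domain of every power of $L_0$. By interior regularity, its eigenfunction series converges in $C^n(B_R)$. Hence $\ell(\varphi)=0$. ∎

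Let $S(t)$ be the Dirichlet semigroup generated by $-L_0$.

**Lemma 2.3.** *Let $V$ be $\mathcal N$, or a fixed $U_K$ containing $\mathcal N$. Let $\|e\|_*$ be small enough, and let $\psi\ne0$ solve (2.1) with $\psi(T)-\psi(0)\in V$. Then $V\neq\{0\}$ and, after multiplication by a constant,*
$$\psi=S(t)Y+\zeta,\qquad Y\in V,\quad\|Y\|=1,\quad\|\zeta\|_{L^\infty(Q)}\le C\|e\|_*.$$

*Proof.* Weak solutions of (2.1) are bounded at positive times, and bounded initial data give bounded solutions [10, Ch. III]. Since $\psi(0)\in\psi(T)+V$, it follows that $\psi$ is bounded.

The heat kernel bound gives $\|S(t)\|_{L^p\to L^\infty}\le Ct^{-N/(2p)}$ for $t\le T$. So Duhamel's formula yields $\psi=S(t)\psi(0)+v$ with $\|v\|_\infty\le C\|e\|_*\|\psi\|_\infty$.

Write $\psi(0)=Y+\xi$ with $Y\in V$ and $\xi\in V^\perp$. Then $\xi=S(T)\xi+v(T)^\perp$, where $\perp$ denotes the component in $V^\perp$. The operator $I-S(T)$ is invertible on $V^\perp$, so $\|\xi\|\le C\|v\|_\infty$. The same identity now gives $\|\xi\|_\infty\le C\|v\|_\infty$. Thus $\zeta=S(t)\xi+v$ satisfies
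$$\|\zeta\|_\infty\le C\|e\|_*(\|Y\|+\|\zeta\|_\infty).$$
Absorbing the last term proves the lemma. ∎

For $z=(x,t)$ put $|z|=|x|+|t|^{1/2}$. The monomial $x^\alpha t^l$ is assigned the degree $|\alpha|+2l$. We denote by $|p|_i$ the sum of the absolute values of the Taylor coefficients of $p$ of degree $i$ at the origin. Let
$$D=B_R\times[-T,0],\qquad D'=B_{2R}\times(-2T,0].$$

**Lemma 2.4.** *Fix an integer $b\ge0$ and $M\ge1$. Let $z_*=(0,t_*)\in D$, $0<h\le M$, $d=h+|z-z_*|$, and $W(d)=\sum_{a=0}^bw_ad^a$ with $0\le w_a\le M$. Suppose that $\|e\|_*\le\varepsilon$ and*
$$|\zeta|\le\varepsilon,\qquad|P\zeta|\le|e|W(d)\quad\text{in }D'.$$
*Then there is a polynomial $\pi$ of degree $\le b+1$, with coefficients bounded by $C\varepsilon$, such that*
$$|\zeta-\pi|\le C\varepsilon\big(d^sW(d)+d^{b+2}\big)\quad\text{in }D.$$
*Here $C$ may depend on $b$ and $M$. If $W(d)=w_bd^b$, then $\pi$ is the Taylor polynomial of degree $b+1$ at $z_*$ of a smooth local solution of $PZ=0$.*

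*Proof.* Extend the coefficients from $B_{2R}$ to $\mathbf R^N$, keeping them uniformly elliptic with bounded derivatives of all orders. The Gaussian bounds for the fundamental solution $\Gamma$ [11, Ch. 9] imply
$$|\partial_x^\alpha\partial_t^l\Gamma(z,z')|\le C_{\alpha,l}|z-z'|^{-N-|\alpha|-2l}$$
on bounded time intervals. Put $\mathcal Ig(z)=\int_{D'}\Gamma(z,z')g(z')\,dz'$. By Hölder's inequality, for all $z$ and all $\lambda>0$,

$$\int_{D'\cap\{|z'-z|\le\lambda\}}|e|\,dz'\le C\varepsilon\lambda^{N+s}.\tag{2.2}$$

First consider a function $g$ with $|g|\le|e|d^a$. Put $h_\nu=2^\nu h$. Let $g_0$ be the restriction of $g$ to $\{|z-z_*|\le h\}$, and for $\nu\ge1$ let $g_\nu$ be its restriction to $\{h_{\nu-1}<|z-z_*|\le h_\nu\}$. Only indices with $h_\nu\le C$ occur. Applying (2.2) on dyadic shells about $z$, we get $|\mathcal Ig_\nu(z)|\le C\varepsilon h_\nu^{a+s}$ throughout $D'$. For $\nu\ge1$ we also get
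$$|\partial_x^\alpha\partial_t^l\mathcal Ig_\nu|\le C\varepsilon h_\nu^{a+s-|\alpha|-2l}\quad\text{when }|z-z_*|\le h_\nu/4.$$

Let $\pi_0=0$, and for $\nu\ge1$ let $\pi_\nu$ be the Taylor polynomial of $\mathcal Ig_\nu$ of degree $a+1$ at $z_*$. Since $s>1$, the coefficients of $\sum\pi_\nu$ are bounded by $C\varepsilon$. Moreover,
$$|\mathcal Ig_\nu-\pi_\nu|\le
\begin{cases}C\varepsilon h_\nu^{s-1}d^{a+1}&\text{if }h_\nu\le4d,\\ C\varepsilon h_\nu^{s-2}d^{a+2}&\text{if }h_\nu>4d.\end{cases}$$
In the first case we have bounded the two terms separately, and in the second we have used Taylor's formula. Since $1<s<2$, summation gives $|\mathcal Ig-\sum\pi_\nu|\le C\varepsilon d^{a+s}$.

Now write $P\zeta=\sum_aw_ag^{(a)}$ with $|g^{(a)}|\le|e|d^a$, and apply this to each $g^{(a)}$. The remainder $\zeta_0=\zeta-\mathcal I(P\zeta)$ satisfies $P\zeta_0=0$ and $|\zeta_0|\le C\varepsilon$ in $D'$. By interior estimates, each of its derivatives is $O(\varepsilon)$ in $D$. Adding its Taylor polynomial of degree $b+1$ gives $\pi$. For the last assertion, take $Z=\zeta_0+w_b\sum_{\nu\ge1}\mathcal Ig^{(b)}_\nu$. ∎

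The coefficients constructed in this proof depend measurably on $t_*$, so they can be averaged over $E$.

**Proof of Theorem 1.1(a).** Choose $K_0$ by Lemma 2.2 with $n=k$, and write $\mu=\mu(r,\delta)$. Suppose that $\|e\|_*\le\kappa\mu$ and that $\psi\ne0$ is a periodic solution of (2.1) with

$$\int_{B_r}\overline\psi u=0\quad\text{for all }u\in U_{K_0}.\tag{2.3}$$

By Lemma 2.1(a) with $K=0$, it suffices to reach a contradiction for small $\kappa$ and $r_0$. Lemma 2.3 gives
$$\psi=X+\zeta,\qquad X\in\mathcal N,\quad\|X\|=1,\quad|\zeta|\le C\kappa\mu.$$
If $\delta<r^2$, we increase $\delta$ to $r^2$, which leaves $\mu=1$ unchanged. So we may assume that $\rho:=\sqrt\delta\ge r$. After a translation in time, $E\subset[-\delta,0]$.

*Step 1: a weight.* Let $\rho_0\le1$ be a constant depending only on $L_0$ and $k$, to be fixed in Step 4. We claim that there is an odd integer $n$ with $1\le n\le k$, equal to $1$ if $\rho>\rho_0$, such that

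$$\mu r^s(\rho/r)^{n-1}\le C,\qquad\mu^2r^s\rho^{n+1}\le Cr^k.\tag{2.4}$$

Indeed, for $1\le j\le\lceil k/2\rceil$ the inequality $\mu\le\mu_j$ says that at least one of
$$(\mathrm a_j)\quad\mu\le r^{2j-s}\delta^{-j},\qquad\qquad(\mathrm b_j)\quad\mu^2\le r^{k-s}\delta^{-j}$$
holds. For $j=\lceil k/2\rceil$, $(\mathrm a_j)$ implies $(\mathrm b_j)$. Let $j_*\ge1$ be the least index for which $(\mathrm b_j)$ holds. Then $(\mathrm a_{j_*-1})$ holds, the case $(\mathrm a_0)$ being trivial. So $n=2j_*-1$ satisfies (2.4). If $\rho>\rho_0$, then $(\mathrm b_{j_*})$ also gives (2.4) with $n=1$. This proves the claim.

Put $\sigma=\rho+|z|$, $\tau=r+|x|$ and
$$w=r^{k-n}\sigma^{n-1}\tau+\mu\sigma^{n+1}+\tau^k,\qquad
\Lambda=1+\sup_{\Omega\times[-T,0]}\frac{|\psi|}{w},\qquad\gamma=\kappa\Lambda+r.$$
The number $\Lambda$ is finite, and our goal is to show that $\Lambda\le C$. Since $\psi$ is periodic and $w$ increases with $|t|$, we have $|P\zeta|\le\Lambda|e|w$ in $D'$.

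*Step 2: two expansions.* We have $w\le C\sigma^n$ in $D'$. Apply Lemma 2.4 to $\zeta/(C\Lambda)$ with $z_*=0$, $h=\rho$ and $W(d)=d^n$, and discard the terms of degree $n+1$. We obtain a polynomial $\pi$, with coefficients bounded by $C\gamma\mu$, such that

$$|\zeta-\pi|\le C\gamma\mu\sigma^{n+1}\quad\text{in }D.\tag{2.5}$$

It is the Taylor polynomial of degree $n$ at the origin of a solution of $PZ=0$.

Next fix $t\in[-\delta,0]$, and take $z_*=(0,t)$ and $h=r$. Then $\tau\le d$ and $\sigma\le2\rho+d$. Hence $w\le CW(d)$, where
$$W(d)=\mu\rho^{n+1}+r^{k-n}\rho^{n-1}d+\mu d^{n+1}+d^k.$$
Apply Lemma 2.4 with $b=k+1$, restrict to the time $t$, and discard the terms of degree greater than $k$. We obtain a polynomial $\pi_t(x)$ of degree $\le k$, with coefficients bounded by $C\gamma\mu$, such that

$$|\zeta(x,t)-\pi_t(x)|\le C\gamma\mu\big(\tau^sW(\tau)+\tau^{k+1}\big)\quad\text{in }B_R.\tag{2.6}$$

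By (2.4) and $r\le\rho$, this gives

$$|\zeta(x,t)-\pi_t(x)|\le C\gamma r^k\quad\text{in }B_r.\tag{2.7}$$

On the ball of radius $\min\{\rho,R\}$, which is comparable to $\rho$, the right sides of (2.5) and (2.6) are at most $C\gamma\mu\rho^{n+1}$. Equivalence of norms on polynomials therefore gives

$$|\pi_t-\pi(\cdot,t)|_i\le C\gamma\mu\rho^{n+1-i}.\tag{2.8}$$

*Step 3: use of the orthogonality.* Let $X^{[i]}$ denote the Taylor polynomial of $X$ of degree $i$, and put $p=X^{[k]}+\overline{\pi_t}$. By (2.7), $|\overline\psi-p|\le C\gamma r^k$ in $B_r$.

We have $\|p\|_{(r)}\asymp\sum_ir^i|p|_i$. Choose $u\in U_{K_0}$, depending linearly on $p$, with $u^{[k]}=p$. Then
$$\|u-p\|_{(r)}\le Cr^{k+1}\sum_i|p|_i\le Cr\|p\|_{(r)}.$$
Using this $u$ in (2.3), we find $\|p\|_{(r)}^2\le Cr\|p\|_{(r)}^2+C\gamma r^k\|p\|_{(r)}$. Hence, for small $r_0$ and $0\le i\le k$,

$$|p|_i\le C\gamma r^{k-i},\qquad|X|_i\le C\gamma(r^{k-i}+\mu).\tag{2.9}$$

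*Step 4: the polynomial part.* We show that $\Pi=X^{[n]}+\pi$ satisfies

$$|\Pi|\le C\gamma w\quad\text{in }D.\tag{2.10}$$

Put $H_i=\rho^i|\overline\Pi|_i$ and
$$F=\gamma\big(r^k(\rho/r)^{n-1}+\mu\rho^{n+1}\big),\qquad F'=\gamma\big(r^k(\rho/r)^n+\mu\rho^{n+1}\big)\ge F.$$
By (2.8) and (2.9), $H_i\le CF$ for $i<n$, and $H_n\le CF'$.

Split $\rho^i|\Pi|_i=A_i+G_i$, where $G_i$ comes from the monomials that contain $t$ and $A_i$ from the others. Let $G=\sum_iG_i$. We claim that

$$A_i+G_i\le CF\ \text{ for even }i,\qquad A_i+G_i\le CF'\ \text{ for odd }i.\tag{2.11}$$

If $n=1$, then $G=0$ and $A_i=H_i$, so this is clear. Otherwise $\rho\le\rho_0$. Since $|t|\le\rho^2$ on $E$,

$$A_i\le H_i+\sum_{l\ge1}G_{i+2l}.\tag{2.12}$$

Also, $\Pi$ is the Taylor polynomial of a solution of $PZ=0$, and $\partial_t^lZ=(-L_0)^lZ$. Therefore $G_i\le CA_i+C\rho\sum_{i'<i}A_{i'}$. Together with (2.12), this gives

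$$G_i\le C\Big(H_i+\sum_{l\ge1}G_{i+2l}\Big)+C\rho(F+G).\tag{2.13}$$

Descending induction from $i=n-1$ yields $G\le C(F+G_n)+C_1\rho G$, where $C_1$ depends only on $L_0$ and $k$. Fix $\rho_0=\min\{1,1/(2C_1)\}$, so that $G\le C(F+G_n)$.

The monomials containing $t$ all come from $\pi$. Thus $G_n\le C\gamma\mu\rho^n$, and so $\rho G\le CF$. Insert this bound in (2.13). The remaining terms in (2.12) and (2.13) couple only indices of equal parity. Since $n$ is odd, a second descending induction proves (2.11).

By (2.11), the terms of even degree in $\Pi$ are bounded by $CF(\sigma/\rho)^{n-1}$. Each term of odd degree contains a space variable, so these terms are bounded by $CF'(\sigma/\rho)^{n-1}|x|/\rho$. Both bounds are at most $C\gamma w$, which proves (2.10).

*Step 5: conclusion.* By (2.9), in $D$ we have
$$|X-X^{[n]}|\le C\gamma\sum_{n<i\le k}(r^{k-i}+\mu)|x|^i+C|x|^{k+1}\le C(1+\gamma)w.$$
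Combining this with (2.5) and (2.10), we get $|\psi|\le C(1+\gamma)w$ in $D$. For $|x|\ge R$ the same bound holds because $|\psi|\le C$ and $w\ge R^k$.

Hence $\Lambda\le C(1+\kappa\Lambda)$, and so $\Lambda\le C$ for small $\kappa$. Now (2.9) gives
$$\sum_{i\le k}|X|_i\le C(\kappa+r).$$
By the definition of $k$, the left side is a norm on $\mathcal N$. Since $\|X\|=1$, this is impossible for small $\kappa$ and $r_0$. ∎

## 3. An example

We now construct the perturbations of Theorem 1.1(b). If $k=1$, then $\mu$ is bounded below and there is nothing to prove. So let $k\ge2$, and fix $X\in\mathcal N$ of order $k$. Constants in this section may depend on $\theta$.

The perturbation has two parts, each of size $\mu$. The first is supported away from the origin. It makes the solution oscillate at the origin with amplitude $\mu\delta^j$, while changing its time mean near the origin only by $O(\mu|x|^{2j})$. The second is supported in $B_{2r}$ and acts on this oscillation. It can change the time mean by $\mu^2\delta^jr^s$, which must cancel $r^k+\mu r^{2j}$. This balance is formula (1.3).

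By unique continuation, $O=\{x\in B_R:X(x)\ne0\}$ is dense in $B_R$. Let $\mathcal Z$ be the real span of the functions
$$\operatorname{Re}\big(\exp(i\nu t)(L_0+i\nu)^{-1}g\big),\qquad\nu\in\tfrac{2\pi}T\{1,2,\dots\},\quad g\in C_c^\infty(O;\mathbf C).$$
Each $\zeta\in\mathcal Z$ is $T$-periodic, vanishes on $\partial\Omega$, and is smooth for $x\in B_{2R}$. The function $P\zeta$ is smooth, and its spatial support is a compact subset of $O$. In particular, $P\zeta=0$ for $x$ near $0$.

**Lemma 3.1.** *For every $n$, each polynomial in $x$ of degree $\le n$ is the Taylor polynomial of degree $n$ at $0$ of $\zeta(\cdot,0)$ for some $\zeta\in\mathcal Z$.*

*Proof.* Otherwise some real functional $\ell=\sum_{|\alpha|\le n}\ell_\alpha\partial^\alpha|_{x=0}\ne0$ annihilates every $\zeta(\cdot,0)$. Define distributions $v_\nu$ on $B_R$ by $v_\nu(g)=\ell((L_0+i\nu)^{-1}g)$. Then $(L_0+i\nu)v_\nu=\ell$, so $v_\nu$ is smooth away from $0$. It vanishes on the dense open set $O$, and hence is supported at $0$.

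For distinct frequencies $\nu_1,\dots,\nu_M$, partial fractions give a linear combination $v$ of the $v_{\nu_l}$ with
$$\prod_{l=1}^M(L_0+i\nu_l)\,v=\ell.$$
An elliptic operator of order two raises the order of a nonzero distribution supported at a point by exactly two. Thus $\ell$ has order at least $2M$ for every $M$, which is absurd. ∎

**Lemma 3.2.** *Fix $j\ge1$ and $\theta\in(0,1]$. There is a bounded subset $\mathcal B$ of a finite dimensional subspace of $\mathcal Z$ with the following property. Let $\delta=\rho^2\le T$, $E\subset[-\delta,0]$ and $m(E)\ge\theta\delta$. Then some $\zeta\in\mathcal B$ satisfies:*

*(i) $\overline\zeta$ has order at least $2j$;*

*(ii) $|\zeta(0,t)|\ge C^{-1}\delta^j$ on a set $E'\subset E$ with $m(E')\ge m(E)/2$;*

*(iii) $\rho|\nabla\zeta|+\delta|\zeta_t|\le C\delta^j$ for $|x|\le\min\{\rho,R\}$ and $|t|\le2\delta$.*

*Proof.* Put $\Delta_0=\sum_{i,l}a^{il}(0)\partial_i\partial_l$.

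First let $\rho\le\rho_1$, where $\rho_1$ is a small constant. Fix a linear right inverse of the Taylor map in Lemma 3.1 with $n=2j$. For a polynomial $p$ of degree $\le2j$, let $\zeta_p\in\mathcal Z$ be the image of $\rho^{2j}p(x/\rho)$ under this right inverse. For bounded $p$, the functions $\zeta_p$ stay in a bounded subset of a fixed finite dimensional space. Taylor's formula and the identities $\partial_t^l\zeta_p=(-L_0)^l\zeta_p$ near $x=0$ give

$$\widetilde\zeta_p(x,t):=\rho^{-2j}\zeta_p(\rho x,\rho^2t)=\sum_{l=0}^j\frac{t^l}{l!}\Delta_0^lp(x)+O\Big(\rho\sum_i|p|_i\Big)\tag{3.1}$$

in $C^{2j}(\overline B_1\times[-2,2])$.

Average $\widetilde\zeta_p$ over $\delta^{-1}E$ and take the Taylor polynomial of degree $2j$. As a map of $p$, this has the form $I+\mathcal M+O(\rho)$, where $\mathcal M$ lowers the degree and is bounded uniformly in $E$. For small $\rho_1$ the map therefore has a uniformly bounded inverse. Let $p$ be the preimage of $x_1^{2j}$, and take $\zeta=\zeta_p$. Then (i) holds, and (iii) follows from (3.1).

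The part of $p$ of degree $2j$ is $x_1^{2j}+O(\rho)$. So, up to $O(\rho)$, the function $\widetilde\zeta_p(0,t)$ is a polynomial in $t$ with leading term $a^{11}(0)^j(2j)!\,t^j/j!$. Factoring this polynomial shows that its modulus is at most $\epsilon$ only on a set of measure at most $C\epsilon^{1/j}$. Choosing first $\epsilon$ and then $\rho_1$ small gives (ii).

Now let $\rho>\rho_1$, and let $M$ be the dimension of the space of polynomials in $x$ of degree less than $2j$. By Lemma 3.1, there are $\zeta_0,\dots,\zeta_M\in\mathcal Z$ with $\zeta_l(x,0)=x_1^{2l}+O(|x|^{2l+1})$. The trigonometric polynomial $\zeta_l(0,t)$ has a zero of multiplicity exactly $l$ at $t=0$. These $M+1$ trigonometric polynomials are thus linearly independent.

Condition (i) consists of $M$ linear equations, so it holds for some combination $\zeta$ of the $\zeta_l$ with a unit coefficient vector. By compactness of the unit sphere, the measure of $\{t\in[-T,0]:|\zeta(0,t)|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly over such combinations. This gives (ii). Finally, (iii) holds because $\delta>\rho_1^2$. ∎

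**Proof of Theorem 1.1(b).** Translate time so that $E\subset[-\delta,0]$. Take $c_\theta<1$, and choose $j$ with $\mu=\mu_j$. Then

$$r^{2j}\le\mu\delta^jr^s,\qquad r^k\le\mu^2\delta^jr^s.\tag{3.2}$$

In particular, $r$ and $r/\rho$ are as small as we wish when $c_\theta$ is small.

Let $\zeta$ and $E'$ be given by Lemma 3.2. Divide $[-\delta,0]$ into $M\ge4$ equal intervals. One of them, $I$, satisfies $m(I\cap E')\ge m(E)/(2M)$. Let $3I$ be its concentric triple. If $M$ is a large constant and $c_\theta$ is small, then (ii) and (iii) give

$$|\zeta|\ge C^{-1}\delta^j\quad\text{on }\overline B_{2r}\times3I.\tag{3.3}$$

Choose a smooth $T$-periodic function $\beta(t)\ge0$, supported in $3I+T\mathbf Z$, with $\overline\beta=1$ and $\beta+\delta|\beta'|\le C$. Choose $\eta\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. Define
$$v(x)=\eta(x/r)\big(X(x)+\mu\overline\zeta(x)\big),\qquad\psi=X+\mu\zeta-\beta v.$$
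Then $\psi$ is periodic, vanishes on $\partial\Omega$, and satisfies $\overline\psi=0$ on $B_r$. By (i) and (3.2),

$$|v|+r|\nabla v|+r^2|\nabla^2v|\le C(r^k+\mu r^{2j})\le C\mu^2\delta^jr^s.\tag{3.4}$$

We have $P\psi=\mu P\zeta-P(\beta v)$. The first term is $O(\mu)$. Its spatial support lies in a fixed compact subset of $O$, which misses $\overline B_{2r}$. On that set, $|\psi|=|X+\mu\zeta|\ge C^{-1}$.

On the support of $\beta v$, estimates (3.2)–(3.4) and $\delta\ge r^2$ give
$$|P(\beta v)|\le C\mu^2\delta^jr^{s-2},\qquad|\psi|\ge\mu|\zeta|-|X|-|\beta v|\ge C^{-1}\mu\delta^j.$$

Thus $\psi$ has no zero on the support of $P\psi$. Put $e=-P\psi/\psi$ there, and $e=0$ elsewhere. This function is smooth and periodic, $\psi$ solves (2.1), and
$$|e|\le C\mu\big(1+r^{-N/q}\chi_{B_{2r}}\big).$$
Hence $\|e\|_*\le C\mu$.

If $e\psi$ vanished identically, then $\psi$ would be a periodic solution of $P\psi=0$, and so a nonzero element of $\mathcal N$ vanishing on $B_r$. This is excluded by Lemma 2.2. Lemma 2.1(b) with $K=0$ completes the proof. ∎

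**Remark 3.3.** Arbitrarily large values of $k$ occur for constant coefficients. Take the unit disc, $x_0=0$ and $L_0=-\Delta-\lambda$, where $\sqrt\lambda$ is a positive zero of the Bessel function $J_l$. In polar coordinates, $J_l(\sqrt\lambda|x|)\cos l\vartheta$ belongs to $\mathcal N$ and has order $l$.

**Remark 3.4.** The construction does not use $1<s<2$. With $q=\infty$, $k\ge3$ and $E=[0,T]$, it gives perturbations that cannot be compensated and satisfy $\|e\|_{L^\infty(Q)}\le Cr^{(k-2)/2}$. With $N\ge2$ and $N/2<q<N$, it applies also to a null function of order $1$, and gives $\|e\|_*\le Cr^{(N/q-1)/2}$. So the uniform bound for $k=1$ in Theorem 1.1(a) does not extend to $q<N$.

## 4. Local stabilization with prescribed initial modes

Under condition (1.2), the unperturbed adjoint states $S(t)Y$ already depend on time. The first part of the perturbation in Section 3 is then no longer needed, and the square root disappears. Constants in this section may depend on $K$.

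**Proof of Theorem 1.2.** (a) The surjectivity hypothesis holds for large $K$ by Lemma 2.2. Let $\varepsilon=\|e\|_*$ be small. Suppose that $\psi\ne0$ solves (2.1), that $\psi(T)-\psi(0)\in U_K$, and that $\overline\psi$ is orthogonal to $U_K$ in $L^2(B_r)$. By Lemma 2.1(a), it suffices to prove that $\varepsilon\ge C^{-1}r^{k_K-s}$.

Write $\psi=S(t)Y+\zeta$ as in Lemma 2.3, and put $X=\overline{S(t)Y}\in U_K$. Averaging multiplies each eigenfunction coefficient of $Y$ by a positive number that is bounded below independently of $E$. Hence $\|X\|\ge C^{-1}$.

The vector $Y'=\zeta(T)-\zeta(0)$ lies in $U_K$, where $S(t)$ is defined for all real $t$. Extend $\zeta$ to $(-T,0)$ by
$$\zeta(t)=\zeta(t+T)-S(t)Y'.$$
The extension is continuous at $t=0$. On $\Omega\times(-T,T]$ it satisfies $|\zeta|\le C\varepsilon$ and $|P\zeta|\le C|e|$.

After a shift of time by $T$, apply Lemma 2.4 with $b=0$ and $h=r$ at each time in $E$, and average. This gives an affine function $p(x)$, with coefficients bounded by $C\varepsilon$, such that $|\overline\zeta-p|\le C\varepsilon r^s$ in $B_r$. By hypothesis, $p$ is the first order Taylor polynomial of some $X'\in U_K$ with $\|X'\|\le C\varepsilon$. Therefore
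$$|\overline\psi-(X+X')|\le C\varepsilon r^s\quad\text{in }B_r.$$
Since $\overline\psi$ is orthogonal to $X+X'$ on $B_r$, we get $\|X+X'\|_{(r)}\le C\varepsilon r^s$.

On the other hand, $\|X+X'\|\ge C^{-1}$, and $\sum_{i\le k_K}|\cdot|_i$ is a norm on $U_K$. Taylor's formula then gives $\|X+X'\|_{(r)}\ge C^{-1}r^{k_K}$ for small $r$. This proves (a).

(b) Let $X\in U_K$ have order $k_K'$, with $(L_0^lX)(0)\ne0$ for some $l$. Choose $Y\in U_K$ such that $\phi=S(t)Y$ has $\overline\phi=X$. The mean of $\partial_t^l\phi(0,t)$ over $E$ is $(-1)^l(L_0^lX)(0)$, so the analytic function $\phi(0,t)$ is not identically zero.

Pick a density point $t_0\in(0,T)$ of $E$ with $\phi(0,t_0)\ne0$. Pick $\beta\in C_c^\infty(0,T)$ with $\overline\beta=1$, supported so close to $t_0$ that $\phi(0,\cdot)$ has no zero on its support. With $\eta$ as in Section 3, put
$$v=\eta(x/r)X,\qquad\psi=\phi-\beta v.$$
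Then $\psi(T)-\psi(0)\in U_K$ and $\overline\psi=0$ on $B_r$. For small $r$, on the support of $\beta v$ we have
$$|\psi|\ge C^{-1},\qquad|P\psi|=|P(\beta v)|\le Cr^{k_K'-2},$$
where $C$ now depends on $E$. Off this support, $P\psi=0$.

Define $e=-P\psi/\psi$ on this support and $e=0$ elsewhere. Then $e$ is smooth and $\|e\|_*\le Cr^{k_K'-s}$. The function $\beta v$ is nonzero and has zero initial and boundary values, so $e\psi=P(\beta v)\not\equiv0$. Lemma 2.1(b) now applies. ∎

**Example 4.1.** Let $\Omega=(0,\pi)$ and $L_0=-d^2/dx^2-9$, and fix any $x_0$ and $E$. Here
$$U_K=\{\sin x\;p(\cos x):\deg p\le K-1\},\qquad k_K=K-1.$$

If $K\le2$, then uniqueness for (1.1)–(1.2) already fails at $e=0$, because $\sin3x$ can be added to any solution.

If $K\ge3$, then $X=\sin x\,(\cos x-\cos x_0)^2$ lies in $U_K$, has order $2$, and satisfies $(L_0X)(x_0)\ne0$. By Theorem 1.2(b), existence fails for perturbations whose norms tend to zero with $r$.

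So for this operator, no number of modes makes the smallness constant of [1, Theorem 1.2] independent of $\omega$. If $K\ge3$ and $x_0/\pi$ is irrational, then $k_K'=k_K$. For fixed $E$, the best constant for unique solvability then has exact order $r^{K-3+1/q}$.
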